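# Envy-Free Public Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

In public decision making, one alternative is chosen on each of several issues, and a single choice may benefit many players. Conitzer, Freeman, and Shah asked whether envy-freeness extends to this model. We study the extensions obtained from an *attribution rule*, which divides each decision among its beneficiaries and so gives every player a bundle that can be envied. A rule may depend on the utility vectors of all chosen alternatives, subject to continuity and invariance under replication.

For nonnegative additive utilities, we prove a dichotomy over all such rules. If the rule satisfies an explicit balance condition, then maximum Nash welfare lotteries are envy-free, and deterministic maximum Nash welfare outcomes are *envy-free up to one issue* (EF1). Otherwise, no Pareto optimal mechanism is envy-free, even up to a sublinear number of issues. Essentially one balanced rule divides each decision using only its own utility vector and the players' total utilities.

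Under every balanced rule, an EF1 outcome can be found in pseudo-polynomial time. Unlike for private goods, finding one that is also Pareto optimal is strongly NP-hard, and one that is fractionally Pareto optimal need not exist.

## 1 Introduction

The theory of dividing private goods is built around envy-freeness [13] and its relaxation, envy-freeness up to one good [17]. For additive utilities, maximizing the product of utilities achieves the former with divisible goods [21] and the latter with indivisible goods [5]. In both cases the result is Pareto optimal.

Conitzer, Freeman, and Shah [7] introduced a more general model, *public decision making*, in which a group settles several issues and everyone lives with the same outcome. There are then no bundles to compare, so they worked with proportionality. They showed that the maximum Nash welfare (MNW) solution is proportional up to one issue. They closed by asking for a notion that strengthens proportionality and generalizes envy-freeness, and suggested that it might be attainable by lotteries or have interesting relaxations.

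Such a notion should capture a familiar complaint. Suppose three housemates plan a series of outings, and one of them protests that too many were chosen for the sake of a particular housemate. She is assigning the decisions to the people they serve, and saying that she would rather control someone else's portion. If each decision serves one person, this is ordinary envy. If a decision serves several people, we must say how much of it belongs to each. We could split it equally, or in proportion to utility, or in countless other ways.

We show that efficiency largely settles this choice. Moreover, whenever the resulting axiom is compatible with efficiency, the MNW solution satisfies it.

### 1.1 Our Results

An attribution rule sees the utility vectors of the chosen alternatives and divides each issue among the players who benefit from its decision. We require it to be continuous and unaffected by replicating all issues. A player values a bundle of issue shares at the utility she would get by deciding them herself.

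*Envy-freeness* (EF) says that she values no bundle above her actual utility. *Envy-freeness up to one issue* (EF1) lets shares totalling one issue keep their current decisions. Under every rule, these axioms imply proportionality and proportionality up to one issue, respectively. On non-wasteful allocations of private goods, they coincide with the classical axioms.

Price each decision by adding up, over the players, the fraction of her total utility that each draws from it. Call a rule *balanced* if all bundles have the same price whenever all players have positive utility. Our main result (Theorem 3) has three parts.

- Under every balanced rule, MNW lotteries are EF and MNW outcomes are EF1. The latter statement contains both the EF1 theorem of [5] and the proportionality theorem of [7].
- Under every other rule, some instance has no EF and Pareto optimal lottery. Pareto optimal outcomes cannot even be guaranteed to be envy-free up to $o(m)$ of the $m$ issues.
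- Among rules that use only a decision's own utility vector and the players' total utilities, exactly one is balanced, apart from the treatment of decisions that benefit nobody. We call it the *stake rule*.

For every rule, we also determine the smallest multiplicative envy that proportional and Pareto optimal lotteries can guarantee. MNW attains it (Theorems 4 and 8). Under balanced rules, the guarantees extend to envy between groups (Theorem 11).

Section 4 shows that public decisions are harder than private goods under every balanced rule. Table 1 gives a summary. The idea behind our reduction also proves a conjecture of [7] on the round robin share; see the appendix.

| | Private goods | Balanced rule | Unbalanced rule |
|---|---|---|---|
| EF and PO lottery | ✓ [21] | ✓ (Th. 4) | × (Th. 8) |
| EF1 and PO outcome | ✓ [5] | ✓ (Th. 5) | × (Th. 8) |
| EF1 and fPO outcome | ✓ [2] | × for 12 players (Cor. 15) | × (Th. 8) |
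| Finding EF1 and PO | pseudo-polynomial [2] | strongly NP-hard (Th. 13) | — |

*Table 1: A check mark means guaranteed existence. PO and fPO denote Pareto optimality and fractional Pareto optimality.*

### 1.2 Related Work

Fain, Munagala, and Shah [12] responded to the question of [7] with the core and its additive approximations. The core strengthens proportionality to coalitions, but does not reduce to envy-freeness for private goods.

Closest to our work is the *harm ratio* of Ebadian, Freeman, and Shah [10]. Its individual version forbids a player from being able to more than double her utility while harming only one other player. For private goods this implies envy-freeness, but is not equivalent to it. It does not imply proportionality: with alternatives $(1,1,0)$ and $(0,0,1)$, it permits always choosing the first. Its group version does imply proportionality, and MNW satisfies it under convexity assumptions, so [10] already gives one answer for lotteries. We add an exact extension of envy-freeness, a relaxation that deterministic outcomes always achieve, and a characterization of the attribution rules that are compatible with efficiency.

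Aziz et al. [1] define envy under externalities by swapping bundles, which needs an underlying allocation of items. Sato [19] and Buchholz and Peters [4] connect no-envy conditions to Lindahl cost shares in economies where public goods are financed from private wealth. Celine, Suksompong, and Teh [6] characterize MNW among welfarist rules for private goods. They fix the axiom and vary the mechanism, whereas we vary the axiom. Kahana [16] recently settled a different existence question from [7].

Several of our ingredients have earlier sources. At an MNW lottery, the stake rule is the decomposition used by Brandl et al. [3], which corresponds to Lindahl payments [11]. Our sufficiency proof builds on the single-change arguments of [5, 7], and our group axiom follows [8]. Our necessity proof surrounds a utility vector by the simplex tangent to the Nash product. This device goes back to Nash [18], and related arguments appear in [9, 15].

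## 2 Model

There are players $N=[n]$ and issues $T=[m]$. Issue $t$ has a finite nonempty set $A^t$ of alternatives, and alternative $a$ yields a utility vector $u^t(a)\in\mathbb R_+^n$. Write $u^t_{\max}(i)=\max_a u_i^t(a)$.

An *outcome* $c$ picks an alternative $c_t$ for each issue. It gives player $i$ utility $u_i(c)=\sum_t u_i^t(c)$, where $u_i^t(c)=u_i^t(c_t)$. A *lottery* $f$ picks a distribution $f^t$ on each $A^t$, and $u_i^t(f)$ and $u_i(f)$ denote expectations. We regard outcomes as special lotteries.

A private good is an issue with one alternative per player, which gives that player her value for the good and gives the others zero. An allocation is *non-wasteful* if every good that someone values goes only to players who value it.

### 2.1 Efficiency and Fairness

**Efficiency.** An outcome is *Pareto optimal* (PO) if no outcome is at least as good for everyone and better for someone. PO for lotteries is defined in the same way among lotteries. An outcome is *fractionally Pareto optimal* (fPO) if it is PO as a lottery.

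**Proportionality.** Let $\mathrm{Prop}_i=\frac1n\sum_t u^t_{\max}(i)$. A lottery satisfies Prop if $u_i(f)\ge \mathrm{Prop}_i$ for all $i$. For an outcome $c$, let $g_i^t=u^t_{\max}(i)-u_i^t(c)$. The outcome satisfies Prop1 if $u_i(c)+\max_t g_i^t\ge\mathrm{Prop}_i$ for all $i$.

**Attribution rules.** A *record* is a finitely supported function $\mu:\mathbb R_+^n\to\mathbb R_+$. Its total utility vector is $U(\mu)=\sum_v\mu(v)\,v$, and it is *positive* if $U_i(\mu)>0$ for all $i$. In the record $\mu_f$ of a lottery, $\mu_f(v)$ is the expected number of issues whose decision yields the vector $v$. We write $[v]$ for the record with unit weight on $v$, and $\mathbf e_i$ for the $i$th unit vector.

An *attribution rule* $\sigma$ assigns a probability vector $\sigma(v\mid\mu)$ on $N$ to each record $\mu$ and each $v$ in its support. It must satisfy three conditions.

- **(A1) Beneficiaries.** If $v\ne0$ and $v_j=0$, then $\sigma_j(v\mid\mu)=0$.
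- **(A2) Replication.** $\sigma(v\mid\lambda\mu)=\sigma(v\mid\mu)$ for all $\lambda>0$.
- **(A3) Continuity.** If records $\mu_\ell$ are supported in a common bounded set and $\sum_w|\mu_\ell(w)-\mu(w)|\to0$, then $\sigma(v\mid\mu_\ell)\to\sigma(v\mid\mu)$ for each $v$ in the support of $\mu$.

We assume neither anonymity nor invariance under rescaling a player's utilities. A rule is *local* if $\sigma(v\mid\mu)$ depends only on $v$ and $U(\mu)$.

**Envy-freeness (EF).** Given a rule and a lottery $f$, the *bundle* $B_j\in[0,1]^T$ of player $j$ and its value to player $i$ are
$$
B_j^t=\sum_{a:f^t(a)>0} f^t(a)\,\sigma_j\big(u^t(a)\mid\mu_f\big),
\qquad
V_i(B_j)=\sum_t B_j^t\,u^t_{\max}(i).
$$
Note that $\sum_jB_j^t=1$ for each $t$. The lottery is *$\rho$-EF* if $V_i(B_j)\le\rho\, u_i(f)$ for all $i,j\in N$, and *EF* if it is $1$-EF. We include $j=i$, because a player's own bundle may contain compromises that she would not have chosen.

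**Envy-freeness up to $k$ issues (EF$k$).** An outcome $c$ is EF$k$ if for all $i,j\in N$ there is a vector $z$ with $0\le z^t\le B_j^t$ and $\sum_tz^t\le k$ such that
$$
\sum_t\Big[(B_j^t-z^t)\,u^t_{\max}(i)+z^t\,u_i^t(c)\Big]\le u_i(c). \tag{1}
$$
In words, $i$ takes control of $j$'s bundle, except that the portion $z$ stays as decided.

**Lemma 1.** *Under every attribution rule, EF implies Prop and EF1 implies Prop1. For non-wasteful allocations of private goods, EF and EF$k$ coincide with classical envy-freeness and envy-freeness up to $k$ goods.*

*Proof.* The average of $V_i(B_j)$ over $j$ is $\mathrm{Prop}_i$. EF bounds each term by $u_i(f)$, and EF1 bounds each by $u_i(c)+\max_tg_i^t$.

For private goods, ignore those that nobody values. By (A1), $B_j$ is the possibly fractional set of goods that $j$ receives, and $V_i(B_j)$ is its usual value to $i$. The condition for $j=i$ is then automatic. For $j\ne i$ and an outcome $c$, we have $u_i^t(c)=0$ on $B_j$, so the best $z$ removes the $k$ goods of $B_j$ that $i$ values most. ∎

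**Balance.** Define the *price* of a vector $v$ and the *cost* of player $j$'s bundle by
$$
P_\mu(v)=\sum_{i:\,U_i(\mu)>0}\frac{v_i}{U_i(\mu)},
\qquad
C_j(\mu)=\sum_v\mu(v)\,\sigma_j(v\mid\mu)\,P_\mu(v).
$$
The costs add up to the number of players with positive utility. The *imbalance* $\kappa(\sigma)\in[1,n]$ is the supremum of $C_j(\mu)$ over all players and positive records. The rule is *balanced* if $\kappa(\sigma)=1$. Equivalently, every bundle costs exactly $1$ in every positive record.

**Lemma 2.** *We have $C_j(\mu)\le\kappa(\sigma)$ for every record, positive or not.*

*Proof.* Let $\mu_\eta=\mu+\eta\sum_{i:U_i(\mu)=0}[\mathbf e_i]$, which is positive for $\eta>0$. Vectors in the support of $\mu$ have the same price in both records. Hence $\sum_v\mu(v)\sigma_j(v\mid\mu_\eta)P_\mu(v)\le C_j(\mu_\eta)\le\kappa(\sigma)$. Let $\eta\to0$ and use (A3). ∎

### 2.2 Mechanisms

An *MNW lottery* maximizes the product of the utilities of those players who value some alternative.

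An *MNW outcome* gives positive utility to a largest possible set of players and, among outcomes, maximizes the product of their utilities.

Both are PO, since a Pareto improvement would enlarge the set of players with positive utility or increase the product.

### 2.3 Examples

**Example 1 (the stake rule).** Call $v_j/U_j(\mu)$ the *stake* of player $j$ in a decision, with $0/0=0$. Divide each decision in proportion to the stakes:
$$
\sigma^*_j(v\mid\mu)=\frac{v_j/U_j(\mu)}{P_\mu(v)}\qquad(v\neq0).
$$
Divide the zero vector equally. Conditions (A1) and (A2) are immediate. Condition (A3) holds because $U_j(\mu)>0$ whenever $v_j>0$. The rule is local. It is balanced because $C_j(\mu)=\sum_v\mu(v)v_j/U_j(\mu)=1$ in a positive record.

**Example 2 (two unbalanced rules).** Suppose each decision is split equally among its beneficiaries. In the record $[\mathbf e_1]+\sum_{i\ge2}[\mathbf e_i+\eta\mathbf e_1]$, we have $C_1\to(n+1)/2$ as $\eta\to0$. So this rule has imbalance at least $(n+1)/2$.

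Suppose instead that each decision is split in proportion to raw utilities. In the record $[R^2\mathbf e_1]+\sum_{i\ge2}[\mathbf e_i+R\mathbf e_1]$, we have $C_1\to n$ as $R\to\infty$. So this rule has imbalance $n$.

**Example 3.** Three players face six issues with alternatives $(1,1,0)$ and $(0,0,1)$, and a seventh whose only alternative is $(0,8,0)$. Choosing $(1,1,0)$ four times gives utilities $(4,12,2)$, which satisfies Prop and PO. These four decisions matter much more to player 1 than to player 2, and the stake rule gives player 1 three quarters of each. Player 3 values that bundle at $3>2$, so she is envious. Choosing $(1,1,0)$ three times is EF.

## 3 Satisfiability of Envy-Freeness

Our main theorem identifies the rules under which envy-freeness is compatible with efficiency.

**Theorem 3.** *Fix $n$ and an attribution rule $\sigma$ for $n$ players. The following are equivalent.*

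*(a) The rule is balanced.*

*(b) In every instance, every MNW lottery is EF.*

*(c) In every instance, every MNW outcome is EF1.*

*(d) Every instance has an EF and PO lottery.*

*(e) For some function $k(m)=o(m)$, every instance with $m$ issues has an EF$k(m)$ and PO outcome.*

*Moreover, a local rule is balanced if and only if it agrees with the stake rule on all nonzero vectors.*

We first prove that balance is sufficient, then that it is necessary.

### 3.1 Sufficiency

For lotteries, the first-order conditions give a guarantee under every rule.

**Theorem 4.** *Under any attribution rule $\sigma$, every MNW lottery satisfies Prop, PO, and $\kappa(\sigma)$-EF.*

*Proof.* Let $f$ be an MNW lottery with record $\mu$. The partial derivative of the logarithm of the objective with respect to $f^t(a)$ is $P_\mu(u^t(a))$. So every alternative used on issue $t$ has the maximum price on that issue, which we call $P^t$. It follows that
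$$
u^t_{\max}(i)\le P^tu_i(f)
\qquad\text{and}\qquad
C_j(\mu)=\sum_tB_j^tP^t .
$$
Thus $V_i(B_j)\le C_j(\mu)\,u_i(f)$. Lemma 2 gives $\kappa(\sigma)$-EF. Summing over $j$ and using $\sum_jC_j(\mu)\le n$ gives Prop. ∎

A deterministic MNW outcome need not choose alternatives of maximum price. Exempting one issue from each bundle makes up for this.

**Theorem 5.** *Under any balanced rule, every MNW outcome is EF1 and PO.*

The proof uses a local optimality condition. For an outcome $c$, write
$$
\pi_i^t=\frac{u_i^t(c)}{u_i(c)},\qquad P^t=\sum_i\pi_i^t,\qquad Q_i^t=P^t-\pi_i^t,
$$
again with $0/0=0$. Let $N^+$ be the set of players with positive utility. For $\eta\ge0$, call $c$ *$\eta$-stable* if
$$
(1-Q_i^t)\,g_i^t\le(Q_i^t+\eta)\,u_i(c)\qquad\text{for all } i,t. \tag{2}
$$

**Lemma 6.** *Suppose $(i,t)$ violates (2), and switch issue $t$ to a favorite alternative of $i$. Then $i$ and all players in $N^+$ have positive utility afterwards. If $i\in N^+$, the product of utilities over $N^+$ grows by a factor of at least*
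$$
\Gamma=\Big(1+\frac{g_i^t}{u_i(c)}\Big)\prod_{j\ne i}(1-\pi_j^t)>1+\eta .
$$

*Proof.* A violation requires $g_i^t>0$ and $Q_i^t<1$. Player $i$ gains $g_i^t$. Each $j\ne i$ keeps at least a fraction $1-\pi_j^t\ge1-Q_i^t>0$ of her utility. Since $\prod_{j\ne i}(1-\pi_j^t)\ge1-Q_i^t$, we get
$$
\Gamma\ge1-Q_i^t+\frac{(1-Q_i^t)\,g_i^t}{u_i(c)}>1+\eta. \qquad∎
$$

**Lemma 7.** *Let the rule be balanced and let $c$ be $\eta$-stable. Put $\theta^t=\min\{1,P^t\}$ and $z_j^t=\theta^tB_j^t$. Then $\sum_tz_j^t\le1$. With $z=z_j$, the left side of (1) is at most $(1+\eta m)\,u_i(c)$ for every $i$.*

*Proof.* By Lemma 2, $\sum_tz_j^t\le\sum_tB_j^tP^t=C_j(\mu_c)\le1$. We claim that for every issue,
$$
u_i^t(c)+(1-\theta^t)\,g_i^t\le(P^t+\eta)\,u_i(c). \tag{3}
$$
The first term equals $\pi_i^tu_i(c)$. If $P^t\ge1$, the second term vanishes. Otherwise it is at most $(1-Q_i^t)g_i^t$, which (2) bounds by $(Q_i^t+\eta)u_i(c)$. This proves (3).

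Multiply (3) by $B_j^t$ and sum over $t$. The left side becomes the left side of (1), and the right side is at most $(1+\eta m)u_i(c)$. ∎

*Proof of Theorem 5.* By Lemma 6, a violation of $0$-stability would let us enlarge $N^+$ or increase the product over $N^+$. So an MNW outcome is $0$-stable, and Lemma 7 gives EF1. ∎

The exempted portion $z_j$ does not depend on the envious player.

The same lemma applies to a classical voting rule. With utilities in $\{0,1\}$, proportional approval voting maximizes $\sum_i\sum_{h=1}^{u_i(c)}1/h$ (see [20]). If $g_i^t=1$, switching issue $t$ in favor of $i$ raises her term by $1/(u_i(c)+1)$ and lowers the other terms by at most $Q_i^t$ in total. Optimality gives $1/(u_i(c)+1)\le Q_i^t$, which is (2) with $\eta=0$. So this voting rule is also EF1 under every balanced attribution rule.

### 3.2 Necessity

We now show that no other mechanism can improve on these worst-case guarantees.

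**Theorem 8.** *Let $\sigma$ be any attribution rule.*

*(i) For every $\rho<\kappa(\sigma)$, some instance has no lottery satisfying Prop, PO, and $\rho$-EF.*

*(ii) If $\sigma$ is not balanced and $k(m)=o(m)$, then some instance with $m$ issues has no EF$k(m)$ and PO outcome.*

The idea is that proportionality and efficiency can force any prescribed record, up to a vanishing error.

Fix a positive record $\mu$ with integer weights, and write $U=U(\mu)$. For $0<\varepsilon<1/4$, we build an instance $I_\varepsilon$. For each $v$ in the support of $\mu$, it has $\mu(v)$ issues of *type* $v$. For such an issue $t$, put $P^t=P_\mu(v)$. The issue has

- a *default* alternative with utility vector $v$, and
- for each player $i$, a *private* alternative with utility vector $(1-\varepsilon)P^tU_i\,\mathbf e_i$.

Since $\sum_tP^t=n$, we have $\mathrm{Prop}_i\ge(1-\varepsilon)U_i$. For a lottery $f$, define
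$$
y_i(f)=\frac{u_i(f)}{U_i},
\qquad
\delta(f)=\frac1n\sum_tP^t\cdot\Pr\nolimits_f[\text{a private alternative is chosen on }t].
$$
The default on issue $t$ contributes $P^t$ to $\sum_iy_i$, and a private alternative contributes $(1-\varepsilon)P^t$. Therefore
$$
\sum_iy_i(f)=n\big(1-\varepsilon\,\delta(f)\big). \tag{4}
$$

**Lemma 9.** *If $y_i(f)\ge1-2\varepsilon$ for all $i$ and $\delta(f)\ge3\varepsilon$, then some lottery $f'$ has $y_i(f')\ge y_i(f)+\varepsilon^2$ for all $i$.*

*Proof.* Set $y_i'=y_i(f)+\varepsilon(\delta(f)-2\varepsilon)$, which is at least $y_i(f)+\varepsilon^2$. By (4), $\sum_iy_i'=n(1-2\varepsilon^2)$. Hence the numbers
$$
\beta_i=\frac{y_i'-(1-2\varepsilon)}{n(1-\varepsilon)}
$$
are nonnegative and sum to $2\varepsilon$. On every issue, let $f'$ choose the default with probability $1-2\varepsilon$ and the private alternative of $i$ with probability $\beta_i$. Then $y_i(f')=1-2\varepsilon+\beta_i(1-\varepsilon)n=y_i'$. ∎

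**Lemma 10.** *For each $\varepsilon$, let $f_\varepsilon$ be a lottery in $I_\varepsilon$ with $\delta(f_\varepsilon)<3\varepsilon$ and $y_i(f_\varepsilon)\ge1-2\varepsilon$ for all $i$. Then, for all $i$ and $j$, the bundles under $f_\varepsilon$ satisfy*
$$
\liminf_{\varepsilon\to0}\frac{V_i(B_j)}{U_i}\ge C_j(\mu),
\qquad\text{while}\qquad
\lim_{\varepsilon\to0}y_i(f_\varepsilon)=1 .
$$

*Proof.* By (4), $y_i(f_\varepsilon)\le n-(n-1)(1-2\varepsilon)$, which gives the second claim.

An issue of type $v\ne0$ has $P^t>0$, and its default is chosen with probability at least $1-3n\varepsilon/P^t$. An issue of type $0$ always yields the zero vector. So the records of $f_\varepsilon$ converge to $\mu$ in the sense of (A3). Consequently, $\liminf B_j^t\ge\sigma_j(v\mid\mu)$ for every issue $t$ of type $v\ne0$. The first claim now follows from $u^t_{\max}(i)\ge(1-\varepsilon)P^tU_i$. ∎

*Proof of Theorem 8.* In part (ii), put $\rho=1$. In both parts there are a positive record $\mu$ and a player $j^*$ with $C_{j^*}(\mu)>\rho$. By (A3), we may take the weights of $\mu$ to be rational. By (A2), scaling a record preserves its costs, so we may take them to be integers.

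(i) Suppose every $I_\varepsilon$ has a lottery $f_\varepsilon$ satisfying Prop, PO, and $\rho$-EF. Prop gives $y_i(f_\varepsilon)\ge1-\varepsilon$. PO and Lemma 9 then give $\delta(f_\varepsilon)<3\varepsilon$. Since $V_i(B_{j^*})/U_i\le\rho\,y_i(f_\varepsilon)$, Lemma 10 yields $C_{j^*}(\mu)\le\rho$, a contradiction.

(ii) Suppose EF$k(m)$ and PO outcomes always exist. Fix $\varepsilon$, and let $m_0$ be the number of issues in $I_\varepsilon$. Choose $K$ so large that
$$
\frac{n\,k(Km_0)}{K}\le\varepsilon
\qquad\text{and}\qquad
\frac{n+1}{K}<\varepsilon^2 .
$$
Replace each issue by $K$ copies, and take an EF$k(Km_0)$ and PO outcome $c$ of the replicated instance. Let $f_\varepsilon$ be the lottery in $I_\varepsilon$ that uses each alternative with its frequency in $c$. Then $\mu_c=K\mu_{f_\varepsilon}$. By (A2), utilities and bundle values under $c$ are $K$ times those under $f_\varepsilon$.

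No alternative gives player $i$ more than $nU_i$. So (1) implies that, under $f_\varepsilon$,
$$
V_i(B_j)/U_i\le y_i(f_\varepsilon)+\varepsilon\qquad\text{for all } i,j. \tag{5}
$$
Averaging over $j$ gives $y_i(f_\varepsilon)\ge1-2\varepsilon$.

Suppose $\delta(f_\varepsilon)\ge3\varepsilon$, and take $f'$ from Lemma 9. Choose each alternative $a$ on $\lfloor Kf'^t(a)\rfloor$ copies of issue $t$, and decide the remaining copies arbitrarily. Rounding costs player $i$ at most $\sum_t\sum_au_i^t(a)\le(n+1)U_i$, which is less than her gain of at least $K\varepsilon^2U_i$. The resulting outcome dominates $c$, contrary to PO.

Hence $\delta(f_\varepsilon)<3\varepsilon$. Lemma 10 and (5) give $C_{j^*}(\mu)\le1$, a contradiction. ∎

*Proof of Theorem 3.* Theorems 4 and 5 show that (a) implies (b) and (c), and these imply (d) and (e), respectively. Since EF implies Prop, Theorem 8(i) shows that (d) implies (a). Theorem 8(ii) shows that (e) implies (a).

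The stake rule is balanced, and the shares of the zero vector do not affect costs. Conversely, let $\sigma$ be local and balanced. Take a positive record $\mu$ with $U=U(\mu)$ and a nonzero vector $v$ with $\lambda=\mu(v)>0$. If $v$ has a single beneficiary, (A1) determines its shares. Otherwise consider
$$
\mu'=\lambda[v]+\sum_i(U_i-\lambda v_i)[\mathbf e_i].
$$
Its weights are nonnegative and $U(\mu')=U$. By locality, (A1), and balance,
$$
1=C_j(\mu')=\lambda\,\sigma_j(v\mid\mu)\,P_\mu(v)+\frac{U_j-\lambda v_j}{U_j}.
$$
Solving gives $\sigma_j(v\mid\mu)=\sigma^*_j(v\mid\mu)$. The equality extends to all records by applying (A3) to the records $\mu_\eta$ from Lemma 2. ∎

### 3.3 Envy Between Groups

Following [8], say that a nonempty group $S$ *envies* a nonempty group $G$ under $f$ if some lottery $d$ satisfies
$$
\frac{|S|}{|G|}\sum_{j\in G}\sum_tB_j^t\,u_i^t(d)>u_i(f)\qquad\text{for all } i\in S. \tag{6}
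$$
For singletons this is individual envy. For $G=N$ it reads $\frac{|S|}{n}u_i(d)>u_i(f)$, the strict form of the blocking condition that defines the core [12].

**Theorem 11.** *Under any balanced rule, no group envies any group at an MNW lottery. At an MNW outcome, the same holds after shares totalling at most one issue are deleted from each player's bundle. The deleted shares do not depend on the groups.*

*Proof.* For an outcome, take $P^t$ and $\theta^t$ as in Lemma 7, and replace $B_j^t$ by $(1-\theta^t)B_j^t$. For a lottery, take $P^t$ as in Theorem 4 and put $\theta^t=0$. In both cases let $U_i$ be the utility of player $i$, and let $N^+=\{i:U_i>0\}$. We claim that for every $a\in A^t$,
$$
(1-\theta^t)\sum_{i\in N^+}\frac{u_i^t(a)}{U_i}\le P^t,
\qquad
(1-\theta^t)\,u_i^t(a)=0\quad\text{for } i\notin N^+. \tag{7}
$$
For lotteries this follows from the definitions of $P^t$ and of an MNW lottery. For outcomes it is trivial if $P^t\ge1$.

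If $P^t<1$, switching issue $t$ to $a$ keeps every player of $N^+$ positive. By the maximality of $N^+$, the switch benefits nobody else. Writing $w_i=u_i^t(a)/U_i$, optimality of the product gives
$$
1\ge\prod_{i\in N^+}(1-\pi_i^t+w_i)\ge\prod_{i\in N^+}(1-\pi_i^t)(1+w_i)\ge(1-P^t)\Big(1+\sum_{i\in N^+}w_i\Big).
$$
This proves (7).

Now suppose (6) holds for the reduced bundles. By (7), $S\subseteq N^+$. Divide the inequality for $i$ by $U_i$ and sum over $S$. By (7) and Lemma 2,
$$
|S|<\frac{|S|}{|G|}\sum_{j\in G}\sum_tB_j^tP^t\le|S|,
$$
a contradiction. ∎

## 4 Computational Complexity

In this section utilities are integers, and $D\ge2$ is an upper bound on $\sum_tu^t_{\max}(i)$ for every player. Without Pareto optimality, local search suffices.

**Theorem 12.** *An outcome that is EF1 under all balanced rules simultaneously can be found in time polynomial in the input size and $D$. If the right side of (1) is relaxed to $(1+\varepsilon)u_i(c)$, then time polynomial in the input size and $1/\varepsilon$ suffices.*

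*Proof.* Start from any outcome, and apply the switch of Lemma 6 while (2) is violated. The set $N^+$ never shrinks, so it changes at most $n$ times. While it is fixed, the product of utilities over $N^+$ lies in $[1,D^n]$ and grows by a factor of at least $\Gamma$ per step. With $\eta=\varepsilon/m$, Lemmas 6 and 7 give the second claim.

For the first claim, take $\eta=0$. It suffices to show that $\Gamma\ge1+1/D^2$. If at most one player $j\ne i$ has $\pi_j^t>0$, then $\Gamma$ is a rational number greater than $1$ with denominator at most $D^2$.

Otherwise, pick one such $j$. Both $\pi_j^t$ and $Q_i^t-\pi_j^t$ are at least $1/D$, so
$$
\prod_{h\ne i}(1-\pi_h^t)\ge(1-\pi_j^t)\big(1-(Q_i^t-\pi_j^t)\big)\ge1-Q_i^t+\frac1{D^2}.
$$
The violation gives $(1+g_i^t/u_i(c))(1-Q_i^t)>1$, and hence $\Gamma>1+1/D^2$. ∎

For private goods, Pareto optimality can be added in pseudo-polynomial time [2]. For public decisions it cannot, unless $\mathrm P=\mathrm{NP}$.

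**Theorem 13.** *Fix an integer $k\ge1$ and a balanced rule for each number of players. Finding an EF$k$ and PO outcome is NP-hard, even if all utilities are polynomially bounded integers.*

We reduce from Exact Cover by 3-Sets, which is NP-complete [14]. The input is a set $X$ of $3q$ elements and a nonempty family $\mathcal S$ of 3-element subsets. The question is whether $q$ of these subsets cover $X$.

Create a player $x$ and a *partner* $x'$ for each $x\in X$, so that $n=6q$. Put
$$
L=20n^2,\qquad s=kL^2,\qquad H=40ns,\qquad W=s(L+1)+\tfrac32H .
$$
Then $nH=2Ls$, $\;qH=Ls/3$, $\;2Lk\le s$, and $W\le2Ls$. There are three kinds of issues.

- There are $q$ *cover issues*. Each has one alternative per set in $\mathcal S$, which gives $H$ to each of the three elements of that set.
- There are $s$ *plain issues*. Each has $n$ *private* alternatives, one per player, which gives $2L$ to that player.
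- For each $x\in X$, there are $s$ *pair issues*. Each has the same $n$ private alternatives, and a *joint* alternative that gives $L+1$ to both $x$ and $x'$.

All other utilities are zero. Call the plain and pair issues *small*. For an outcome $c$, let $s_x$ be the number of pair issues of $x$ that are decided jointly. A joint decision yields $2$ more in total than a private one, so
$$
\sum_iu_i(c)=nW-2\sum_{x\in X}(s-s_x). \tag{8}
$$
In particular, the average utility lies in $[W-s,W]$.

The next lemma shows that fairness and efficiency nearly equalize utilities. The reason is that if $x$ were much richer than $x'$, then $x'$ would be assigned well over half of their joint decisions, and her bundle would be envied.

**Lemma 14.** *Under any balanced rule, every EF$k$ and PO outcome $c$ of this instance satisfies $|u_i(c)-W|<H/4$ for all players $i$.*

*Proof.* Let $u$ be the smallest utility of a player, and let $b_j$ be the sum of $B_j^t$ over the small issues. Every player's maximum on a small issue is $2L$. So EF$k$ for a poorest player gives
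$$
2Lb_j\le u+2Lk\le u+s\qquad\text{for all } j. \tag{9}
$$
There are more than $ns/2$ small issues, so some $j$ has $b_j\ge s/2$. Hence $u\ge(L-1)s$, and the record of $c$ is positive.

We next show that $s_x\ge s/2$ for each $x$. If $x$ or $x'$ receives no private alternative, then
$$
(L+1)s_x\ge u-qH\ge(2L/3-1)s\ge(L+1)s/2 .
$$
Suppose instead that both receive one, and that $s_x\le s-2$. Permuting the recipients of the privately decided issues changes no utilities. So there is an outcome with the same utilities in which one pair issue of $x$ goes privately to $x$ and another to $x'$. Deciding both jointly raises each of their utilities by $2$, contrary to PO. In this case, therefore, $s_x\ge s-1\ge s/2$.

Fix $x$, and write $a=u_{x'}(c)$ and $b=u_x(c)$. If $x'$ receives $p$ private alternatives, then $a=2Lp+(L+1)s_x$. By (A1), her bundle consists of these $p$ issues and a share $\alpha$ of each of the $s_x$ joint decisions. Her bundle costs $1$, so
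$$
\frac{2Lp}{a}+\alpha s_x(L+1)\Big(\frac1a+\frac1b\Big)=1 .
$$
This forces $\alpha=b/(a+b)$, whichever balanced rule is used. With $\lambda=Ls_x/(a+b)$, we obtain
$$
2Lb_{x'}=a-(L+1)s_x+\frac{2Ls_x\,b}{a+b}=(1-\lambda)a+\lambda b-s_x .
$$
Together with (9), this gives
$$
(1-\lambda)(a-u)+\lambda(b-u)\le2s .
$$
We have $\lambda\le1/2$ because $a,b\ge Ls_x$. We have $\lambda\ge1/(4n)$ because $s_x\ge s/2$ and $a+b\le nW\le2nLs$. Thus $a,b\le u+8ns$.

All utilities therefore lie in $[u,u+8ns]$, and their average lies in $[W-s,W]$. So $|u_i(c)-W|\le9ns<H/4$. ∎

*Proof of Theorem 13.* The instance has polynomial size and polynomially bounded utilities. By Theorem 5, it has an EF$k$ and PO outcome. We show that if an exact cover exists, then every such outcome $c$ selects one on the cover issues. Finding $c$ then decides the input.

Suppose the sets selected by $c$ are not an exact cover. Then some $x$ lies in at least two of them. By Lemma 14,
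$$
(L+1)s_x\le u_x(c)-2H<s(L+1)-H/4 .
$$
So (8) gives
$$
\sum_iu_i(c)<nW-\frac{H}{2(L+1)}\le nW-2nL. \tag{10}
$$

We construct an outcome that dominates $c$. Choose an exact cover on the cover issues, and decide every pair issue jointly. Let $h_i$ be the utility of player $i$ from these decisions. It is $s(L+1)+H$ for an element and $s(L+1)$ for a partner. Thus $\sum_ih_i=nW-2Ls$, and $h_i\le W-H/2<u_i(c)$ by Lemma 14.

Now give each player $i$ exactly $\lfloor(u_i(c)-h_i)/(2L)\rfloor+1$ plain issues. By (10), the number needed is less than
$$
\frac{2Ls-2nL}{2L}+n=s .
$$
Decide the remaining plain issues arbitrarily. Every player is strictly better off than under $c$, contrary to PO. ∎

For private goods, an EF1 and fPO allocation always exists [2]. The same construction rules this out for public decisions.

**Corollary 15.** *For every attribution rule for 12 players and every integer $k\ge1$, some instance has no EF$k$ and fPO outcome.*

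*Proof.* For unbalanced rules, apply Theorem 8(ii). For balanced rules, use the construction above with $X=[6]$ and
$$
\mathcal S=\big\{\{1,2,3\},\{1,4,5\},\{2,4,6\},\{3,5,6\}\big\}.
$$
Any two of these sets intersect, so every EF$k$ and PO outcome satisfies (10). Each element lies in exactly two sets. Choosing a uniformly random set on both cover issues therefore gives each element expected utility $H$. This is the only property of the exact cover used in the preceding proof, so that proof now produces a dominating lottery. ∎

## 5 Discussion

Envy-freeness, its relaxation up to one good, and their compatibility with Pareto optimality all extend to public decisions. Among attribution rules, efficiency requires balance, and locality then singles out the stake rule. An MNW outcome is EF1 under all balanced rules at once, so the players need not agree on a rule before using it.

The characterization has a definite scope. It covers notions that form bundles from the realized utilities, as bundles of private goods are formed. It does not cover rules that consult rejected alternatives, or notions such as the harm ratio that do not form bundles.

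Two questions remain open. The first is whether exact EF1 under the stake rule can be achieved in polynomial time when utilities are written in binary. The second concerns large electorates. For $G=N$, Theorem 11 deletes up to $n$ issues in total, so it can be vacuous when $n\ge m$. Indeed, MNW outcomes can be far from the core [12]. We do not know whether some other outcome always combines EF1 and PO with a constant additive approximation to the core.

## Appendix: Round Robin Share for Private Goods

In Theorem 13, fairness pins down the utilities, and Pareto optimality then forces the solution of a hard problem. The same principle settles a conjecture of [7].

A player's *round robin share* is her total value for her $n$th, $2n$th, $3n$th, … most valuable goods. An allocation satisfies RRS if every player gets at least this share.

**Theorem 16.** *Finding an RRS and PO allocation of private goods is NP-hard, even for two players, when utilities are written in binary.*

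*Proof.* We reduce from Subset Sum [14], with positive integers $a_1,\dots,a_r$ and a positive target $b$. Let $M=1+b+\sum_ha_h$, and define
$$
\alpha_h=a_h+4^hM,\qquad\beta_h=4^hM\quad(h\in[r]),\qquad\gamma=b+\sum_h4^hM .
$$
Let $\Sigma$ be the sum of these $2r+1$ numbers. For each number, create two goods of that weight. Both players value a good at twice its weight, except that player 2 adds $1$ for each of the two $\gamma$-goods.

Values come in equal pairs, so the round robin shares are $2\Sigma$ and $2\Sigma+1$. Weights are integers, so RRS forces each player to receive weight at least $\Sigma$, and hence exactly $\Sigma$. It follows that an RRS and PO allocation gives both $\gamma$-goods to player 2 if and only if some equal-weight split does.

Such a split exists if and only if there are $\xi_h,\zeta_h\in\{-1,0,1\}$ with $\sum_h(\xi_h\alpha_h+\zeta_h\beta_h)=\gamma$. Reducing modulo $M$ and using $|\sum_h\xi_ha_h-b|<M$, this equation is equivalent to
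$$
\sum_h\xi_ha_h=b
\qquad\text{and}\qquad
\sum_h4^h(\xi_h+\zeta_h-1)=0 .
$$
The coefficients in the second equation lie in $[-3,1]$, so all of them vanish. Hence $\xi_h\in\{0,1\}$, and $\xi$ solves the Subset Sum instance. Conversely, any solution $\xi$ gives such a split with $\zeta_h=1-\xi_h$. ∎
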